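# Adaptive Transients on Compact Sets of SISO Plants: The Achievable Reference Responses and a $2d$-Step Preview Threshold for Minimum Phase Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller and Shahab have shown that a classical $d$-step-ahead adaptive controller obeys a linear-like convolution bound, but such a bound does not make the learning transient small. Here we determine which linear reference responses an adaptive controller can deliver from the first time step. The plant lies in a compact set of stabilizable single-input single-output (SISO) discrete-time systems, and its order, delay and sign may be unknown. Assign to each plant a stable response which it could produce if it were known. One controller with a bounded noise gain can match these responses to any prescribed accuracy if and only if the assignment is continuous and, for every $k$, the first $k$ samples of the desired input response depend only on the first $k$ samples of the plant's pulse response. When the noise gain is finite but otherwise free, finding the best convolution bound from reference to error is then shown to be a convex problem. For a compact set of two or more minimum phase transfer functions with delay $d$, the gain from reference to tracking error can be made arbitrarily small if and only if the reference is known $2d$ steps in advance. If the order is also bounded, then accuracy $\delta$ costs a noise gain polynomial in $1/\delta$. The exact order is $1/\delta$ when the preview is long enough and the parameter set has an interior point.

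## I. Introduction

An adaptive controller has to learn about its plant while controlling it, and a long-standing complaint is that the response during learning can be poor. The classical discrete-time theory [2] shows that the tracking error tends to zero in the absence of noise, but says little about its size along the way. Miller and Shahab [1] proved much more for the $d$-step-ahead controller: with the ideal projection algorithm and a compact parameter set, the closed loop obeys a convolution bound like that of a stable linear system. Their approach has since been used to bound the average tracking error [3], to treat model reference and multi-model control [4], [5], and to prove robustness [6]. None of these bounds makes the gain from the reference to the tracking error small.

In continuous time, an arbitrarily good transient can be obtained from high gain or fast probing [7], [8]. In discrete time neither is available, and an identification spike is usually accepted as the cost of adaptation. Ho [9] has recently computed its exact size for a scalar regulation problem. For a *known* plant, by contrast, the two-degree-of-freedom parametrization [10] lists every achievable reference response and makes optimal design convex. We are not aware of a counterpart for adaptive control.

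The objective of this paper is to provide one, for any compact set of stabilizable SISO plants. **A family of linear responses, one for each plant, can be matched arbitrarily well by a single controller with a bounded noise gain exactly when it is continuous and does not anticipate the plant's pulse response** (Theorem 1). No linear-like controller has a better convolution bound from reference to error than these families provide (Theorem 2). Applied to the setting of [1], this gives a sharp threshold. **For a compact set of two or more minimum phase transfer functions with delay $d$, the reference-induced transient can be made arbitrarily small if and only if the usual preview of $d$ steps is at least doubled** (Theorem 3). The threshold depends neither on the order nor on the size of the uncertainty. The price is paid in the noise gain, which we bound above and below for plants of bounded order (Theorem 4).

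The number $2d$ has a simple source. An input must be chosen $d$ steps before its effect is wanted, and a test input takes another $d$ steps to return any information. One might expect a further wait while the parameters are identified. However, a small probe reveals the pulse response one sample at a time, and each sample arrives just as it is needed. The difficulty is to make this work when the noise level is unknown and the reference may jump or grow at any rate, so that there is no clean starting time.

Several ingredients are borrowed. Selecting the model which explains the data with the least disturbance is used in [11]. Probing in proportion to the signal size appears in [12] and [8]. Choosing inputs online to raise the rank of a Hankel matrix is the idea of [13]. Non-anticipativity is a standard constraint in stochastic programming [14].

We now fix some notation. Let $q=z^{-1}$ be the backward shift. For a real power series $G=\sum_{k\ge0}G_kq^k$, let $\operatorname{ord}G$ be the index of its first nonzero coefficient, with $\operatorname{ord}0=\infty$. For $\lambda\in(0,1]$, let $\mathcal A_\lambda$ be the Banach algebra of series with
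$$\|G\|_\lambda:=\sum_k|G_k|\lambda^{-k}<\infty .$$
We use a standard consequence of Gelfand theory [15]: if $A,B\in\mathcal A_\lambda$ have no common zero in $|q|\le1/\lambda$, then $XA+YB=1$ for some $X,Y\in\mathcal A_\lambda$. In particular, an element with no zero in this disk is invertible.

Signals are zero for $t<0$ and are identified with power series. Once $\lambda$ is fixed we write $\|G\|$ for $\|G\|_\lambda$ and define
$$|x|_t:=\max_{j\le t}\lambda^{t-j}|x(j)|\;\le\;\sum_{j=0}^t\lambda^{t-j}|x(j)| .$$
Then $|Gx|_t\le\|G\|\,|x|_t$, and $\|G\|$ is the smallest constant for which this holds for all $x$ and $t$.

## II. The Setup

The plant is
$$Ay=Bu+w, \tag{1}$$
with output $y(t)\in\mathbf R$, input $u(t)\in\mathbf R$ and disturbance $w(t)\in\mathbf R$. The pair $\theta=(A,B)$ is unknown but lies in a known set $\mathcal S$. The transfer function is the power series $P_\theta:=B/A$.

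> **Assumption 1:** For some $\lambda_0\in(0,1)$, the set $\mathcal S$ is compact in $\mathcal A_{\lambda_0}^2$. Each $(A,B)\in\mathcal S$ has $A_0=1$ and $B_0=0$, and $A$ and $B$ have no common zero in $|q|<1/\lambda_0$.

This assumption is in force throughout, and we fix $\lambda\in(\lambda_0,1)$.

**Remark 1.** The plants may be unstable, non-minimum phase or of infinite order, and they may have stable common factors. The set need not be convex.

### A. Initialization

We start at $t=0$ from rest. For plants of bounded order this loses nothing. An initial condition $x_0$ can be absorbed into the first few samples of $w$, which adds at most a constant multiple of $\lambda^t\|x_0\|$ to $|w|_t$. For such plants, the bounds below therefore include exponential stability.

### B. The Control Objective

Let $r$ be a measured command signal. A **controller** is any rule which determines $u(t)$ from $y(0),\dots,y(t)$ and $r(0),\dots,r(t)$. It may be nonlinear, discontinuous and time-varying.

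A **response family** assigns to each $\theta\in\mathcal S$ a pair $(U_\theta,T_\theta)\in\mathcal A_\lambda^2$ with $AT_\theta=BU_\theta$. These are the desired maps from $r$ to $u$ and from $r$ to $y$. The family is **achievable** if, for every $\delta>0$, there exist a controller and a constant $c$ so that
$$\max\{|u-U_\theta r|_t,\ |y-T_\theta r|_t\}\le\delta|r|_t+c|w|_t \tag{2}$$
for all $\theta\in\mathcal S$, all $r$ and $w$, and all $t$. The family is **non-anticipating** if
$$\operatorname{ord}(U_\theta-U_{\theta'})\ge\operatorname{ord}(P_\theta-P_{\theta'}),\qquad\theta,\theta'\in\mathcal S. \tag{3}$$
When two plants are involved we drop the subscripts and mark the objects belonging to $\theta'$ with a prime.

### C. Parameter Estimation

The estimate is a model which best fits the data:
$$\hat\theta(t)\in\operatorname*{argmin}_{\theta'\in\mathcal S}|A'y-B'u|_t. \tag{4}$$
The minimum exists by compactness, and it does not involve $u(t)$. For the true plant $\theta$ and any $\theta'\in\mathcal S$, define
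$$\Delta:=BA'-B'A,\qquad w':=A'y-B'u .$$
Then $\operatorname{ord}\Delta=\operatorname{ord}(P-P')$, and (1) gives
$$\Delta u=Aw'-A'w,\qquad Bw'=\Delta y+B'w. \tag{5}$$
If $\theta'=\hat\theta(t)$ then $|w'|_t\le|w|_t$, so
$$|\Delta u|_t\le(\|A\|+\|A'\|)\,|w|_t. \tag{6}$$

### D. The Control Law

Models with the same transfer function need not be distinguishable, so we want them to share a stabilizing controller.

> **Proposition 1.** There is a continuous map $\theta\mapsto(X_\theta,Y_\theta)\in\mathcal A_\lambda^2$, depending on $\theta$ only through $P_\theta$, such that $X_\theta$ has constant term one and $\Phi_\theta:=X_\theta A+Y_\theta B$ is invertible in $\mathcal A_\lambda$.

**Proof:** See the Appendix. $\Box$

Given a response family, and with $\theta'=\hat\theta(t)$, the certainty equivalence input is
$$\hat u(t):=\big[(1-X')u-Y'y+(X'U'+Y'T')r\big](t). \tag{7}$$
To this we add a probe which is small relative to
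$$\sigma(t):=\max\{|y|_t,\ \lambda|u|_{t-1},\ |r|_t\}.$$
The probe has two design parameters, $\eta\in(0,1]$ and $N\in\mathbf N$. Define $D_0(t):=1$ and the Hankel determinants
$$D_j(t):=\det\big[u(t-i-k)\big]_{i,k=0}^{j-1}.$$
We take $u(t)$ to be the first of the $N+1$ values
$$\hat u(t)+\eta\sigma(t)\left(\tfrac{2i}{N}-1\right),\qquad i=0,\dots,N, \tag{8}$$
for which
$$|D_j(t)|\ge\tfrac{\eta}{N}\,\sigma(t)\,|D_{j-1}(t-2)|,\qquad j=1,\dots,N. \tag{9}$$
Such a value exists. Indeed, $D_j(t)$ is affine in $u(t)$ with slope $D_{j-1}(t-2)$. Each $j$ therefore excludes at most an open interval of length $2\eta\sigma(t)/N$, and so at most one of the values (8).

## III. Preliminary Analysis

### A. What the Probe Reveals

The next result is the key to the analysis. It says that if the data cannot separate two plants, then any filter which starts no earlier than their difference has a small effect at the present time.

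> **Proposition 2.** Let $\mathcal K\subset\mathcal A_{\lambda_0}\times\mathcal A_\lambda$ be a compact set of pairs $(\Delta,H)$ with $\operatorname{ord}H\ge\operatorname{ord}\Delta$. Let $\eta\in(0,1]$ and $K_1>0$. There exist $N$ and $c$ with the following property. If signals $u$ and $\sigma\ge0$ satisfy (9) and
> $$\sigma(t)\ge\lambda\sigma(t-1),\qquad|u(t)|\le K_1\sigma(t) \tag{10}$$
> for all $t$, then for all $t$ and all $(\Delta,H)\in\mathcal K$,
> $$\sum_{k\ge0}|H_k|\,\sigma(t-k)\le\eta\,\sigma(t)+c\,|\Delta u|_t .$$

**Proof:** The left side is at most $\|H\|\sigma(t)$, so we need only consider the compact subset of $\mathcal K$ on which $\|H\|\ge\eta$. There $\Delta\neq0$. Each $\Delta$ is holomorphic on $|q|<1/\lambda_0$, so by Rouché's theorem the number of its zeros in $|q|\le1/\lambda$, counted with multiplicity, is locally bounded. Choose $N$ larger than this number for every pair in the subset.

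Suppose that no $c$ works, and take a counterexample for each $c\in\mathbf N$. In each we have $\sigma(t)>0$. Shift time, and scale $u$ and $\sigma$ by a common factor, so that $t=0$ and $\sigma(0)=1$. This preserves (9) and (10), and gives
$$\sigma(-k)\le\lambda^{-k},\qquad|u(-k)|\le K_1\lambda^{-k},\qquad|\Delta u|_0\le\|H\|/c .$$
Pass to a subsequence along which $(\Delta,H)$ converges in norm and $u(s)$ and $\sigma(s)$ converge for every $s\le0$. The limiting signals may have an infinite past. They satisfy (9) and (10) at all times $s\le0$, and by dominated convergence
$$(\Delta u)(s)=0\ \text{ for }s\le0,\qquad\sum_k|H_k|\sigma(-k)\ge\eta. \tag{11}$$

**Case 1:** $\sigma(s)>0$ for all $s\le0$.

By (9) and induction on $j$ we have $D_N(0)\ne0$. Write $\Delta=Q\Pi$, where $\Pi$ is the monic real polynomial whose zeros are those of $\Delta$ in $|q|\le1/\lambda$. Then $\deg\Pi<N$. The factor $Q$ is holomorphic and nonzero on a slightly larger disk, so $Q^{-1}\in\mathcal A_\lambda$. Applying $Q^{-1}$ to $\Delta u$, with all sums converging absolutely, gives $(\Pi u)(s)=0$ for $s\le0$. The coefficients of $\Pi$ therefore form a null vector of the Hankel matrix which defines $D_N(0)$, a contradiction.

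**Case 2:** $\sigma(s)=0$ for some $s<0$.

By (10) there is an $l\ge0$ such that $\sigma(-l)>0$, while $\sigma(s)=u(s)=0$ for $s<-l$. By (9) with $j=1$ we have $u(-l)\ne0$. The equations in (11) for $s=-l,\dots,0$ now give $\Delta_0=\dots=\Delta_l=0$ in turn. Hence $H_k=0$ for $k\le l$. Since $\sigma(-k)=0$ for $k>l$, the sum in (11) is zero, a contradiction. $\Box$

### B. A Closed-Loop Model

Fix a continuous response family. By compactness there is a $K\ge1$ which bounds, on all of $\mathcal S$, the sums $\|A\|+\|B\|$ and $\|X\|+\|Y\|$ and the norms of $U$, $T$, $A/\Phi$, $B/\Phi$, $X/\Phi$ and $Y/\Phi$. For the true plant define
$$\tilde u:=u-Ur,\qquad\tilde y:=y-Tr,\qquad E:=X\tilde u+Y\tilde y,\qquad e(t):=\max\{|\tilde u|_t,|\tilde y|_t\}.$$
Since $A\tilde y=B\tilde u+w$, we have $\Phi\tilde u=AE-Yw$ and $\Phi\tilde y=BE+Xw$. Hence
$$e(t)\le K\big(|E|_t+|w|_t\big). \tag{12}$$
From (7) we have $|\hat u(t)|\le(K+K^2)\sigma(t)$. The closed loop therefore satisfies (10) with $K_1:=K^2+K+1$, and
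$$e(t)\le2K_1\sigma(t),\qquad\sigma(t)\le e(t)+K|r|_t. \tag{13}$$
Neither $K$ nor $K_1$ depends on $\eta$ or $N$.

### C. Two Limits on Every Controller

In the tracking problem with **preview** $L$, the controller sees the reference $y^*$ exactly $L$ steps early, so that $y^*=q^Lr$. The tracking error is $\varepsilon:=y^*-y$, and the bound we seek is
$$|\varepsilon(t)|\le\delta|r|_t+c|w|_t\qquad\text{for all }\theta\in\mathcal S,\ r,\ w,\ t. \tag{14}$$

> **Proposition 3.** Consider any controller and any $\theta,\theta'\in\mathcal S$.
>
> (i) With $w=0$ and the same $r$, the inputs applied to $\theta$ and to $\theta'$ agree at all times $t<\operatorname{ord}(P-P')$.
>
> (ii) Suppose that (14) holds. Apply the controller to $\theta$ with $w=0$ and $\sup_t|r(t)|\le1$. Then $w'=A'y-B'u$ satisfies $|w'(\tau)|\le2\delta+c|w'|_{\tau-1}$ for every $\tau$.

**Proof:** Part (i) follows by induction from $y(t)=\sum_{k=1}^tP_ku(t-k)$. For (ii), apply the controller to $\theta'$ with the same $r$, and with a disturbance equal to $w'$ before time $\tau$ and to zero from $\tau$ on. The two runs agree before $\tau$, and their outputs at $\tau$ differ by $w'(\tau)$. Now apply (14) to both. $\Box$

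## IV. The Main Results

### A. The Achievable Responses

> **Theorem 1.** Under Assumption 1, a response family is achievable if and only if it is continuous and non-anticipating. In that case, for every $\delta>0$, the controller (4), (7)–(9) provides (2) for suitable $\eta$, $N$ and $c$.

**Remark 2.** The bound (2) is a convolution bound. In every $p$-norm, the gain from $r$ to the deviation from the desired response is at most $\delta/(1-\lambda)$, and the gain from $w$ is at most $c/(1-\lambda)$. The controller needs no bound on the noise and no excitation from the reference.

**Remark 3.** Suppose that $\deg A\le n$ and $\deg B\le\bar n$ on $\mathcal S$. A nonzero $\Delta$ then has order at most $n+\bar n$. Hence every continuous family which depends only on $P_\theta$ becomes achievable when multiplied by $q^{n+\bar n}$. With that much extra preview, an adaptive controller can match any such known-plant design, whether or not the plants are minimum phase.

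**Proof:**

**Step 1: Necessity.** Suppose that the family is achievable. Apply a unit pulse $r$ with $w=0$. By Proposition 3(i) and (2), $|U_k-U'_k|\le2\delta$ for $k<\operatorname{ord}(P-P')$. Since $\delta$ is arbitrary, (3) holds.

For continuity, fix $\theta$ and $\delta$, take a controller satisfying (2), and set
$$h:=\|A-A'\|+\|B-B'\|,\qquad\bar k:=\max\{\|U\|,\|T\|\}+\delta .$$
A noise-free run of $\theta'$ is also a run of $\theta$, with $w=(A-A')y-(B-B')u$. If $|r|_t\le1$ and $ch\le\frac12$, then (2) for $\theta$ gives $\max\{|u|_t,|y|_t\}\le2\bar k$, so $|w|_t\le2\bar kh$. Comparing (2) for the two plants and taking the supremum over $r$ and $t$ gives
$$\max\{\|U-U'\|,\|T-T'\|\}\le2\delta+2c\bar kh .$$
Let $\theta'\to\theta$ and then $\delta\to0$.

**Step 2: Apply Proposition 2.** Now suppose that the family is continuous and non-anticipating. For $(\theta,\theta')\in\mathcal S^2$ define
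$$H:=X'(U'-U)+Y'(T'-T),\qquad\rho:=\|X-X'\|+\|Y-Y'\| .$$
Since $T'-T=P'(U'-U)+(P'-P)U$, condition (3) gives $\operatorname{ord}H\ge\operatorname{ord}\Delta$.

By Proposition 1, $\Delta\ne0$ on the compact set where $\rho\ge1/(4K)$. The order is locally bounded near a nonzero series, so we can fix an integer $J\ge1$ with $\operatorname{ord}\Delta\le J$ on that set. Note that $J$ does not depend on $\eta$. Define
$$\bar H:=\min\{1,\max\{0,4K\rho-1\}\}\,\lambda^Jq^J .$$
Then $\operatorname{ord}\bar H\ge\operatorname{ord}\Delta$ for every pair of plants, and $\bar H=\lambda^Jq^J$ when $\rho\ge1/(2K)$.

The pairs $(\Delta,H)$ and $(\Delta,\bar H)$ together form a compact set $\mathcal K$. Given $\eta$, choose $N$ from Proposition 2. Let $\theta$ be the true plant and $\theta'=\hat\theta(t)$. By (6) there is a $c_1\ge1$, depending on $\eta$, so that
$$|(Hr)(t)|\le\eta\sigma(t)+c_1|w|_t, \tag{15}$$
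$$\lambda^J\sigma(t-J)\le\eta\sigma(t)+c_1|w|_t\quad\text{if }\rho\ge\tfrac1{2K}. \tag{16}$$
Define $b(t):=2\eta\sigma(t)+c_1|w|_t$, which satisfies $b(t)\ge\lambda b(t-1)$. From (7),
$$u(t)-\hat u(t)=(X'\tilde u+Y'\tilde y-Hr)(t).$$
Hence (8) and (15) give
$$|(X'\tilde u+Y'\tilde y)(t)|\le b(t). \tag{17}$$

**Step 3: A crude growth bound.** The equation $A\tilde y=B\tilde u+w$ gives $|\tilde y|_t\le K\lambda e(t-1)+b(t)$. Solving (17) for $\tilde u(t)$ then gives $e(t)\le K_1[\lambda e(t-1)+b(t)]$. Iterating $J$ times, we obtain
$$e(t)\le K_1^J\big[\lambda^Je(t-J)+Jb(t)\big]. \tag{18}$$

**Step 4: Close the loop.** At each time there are two possibilities.

- If $\rho<1/(2K)$, then (17) gives $|E(t)|\le b(t)+e(t)/(2K)$.
- If $\rho\ge1/(2K)$, then (13) and (16) give $\lambda^Je(t-J)\le2K_1b(t)$. By (18) we have $|E(t)|\le Ke(t)\le K_2b(t)$, where $K_2:=KK_1^J(2K_1+J)$.

Both $\lambda^{-t}b(t)$ and $\lambda^{-t}e(t)$ are nondecreasing, so $|E|_t\le K_2b(t)+e(t)/(2K)$. With $K_3:=2K(K_2+1)$, the bounds (12) and (13) yield
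$$e(t)\le K_3b(t)\le2\eta K_3\big(e(t)+K|r|_t\big)+K_3c_1|w|_t .$$
Since $K_3$ does not depend on $\eta$, we may take $\eta:=\min\{1,\delta\}/(4KK_3)$. This gives (2) with $c=2K_3c_1$. $\Box$

### B. The Best Convolution Bound

Theorem 1 concerns closed loops which are nearly linear in $r$. We now show that a strongly nonlinear closed loop cannot have a better convolution bound.

Call a controller **linear-like** if there are $c$ and $\mu\in(0,1)$ so that, for all plants in $\mathcal S$ and all signals,
$$|u(t)|+|y(t)|\le c\sum_{j=0}^t\mu^{t-j}\big(|r(j)|+|w(j)|\big). \tag{19}$$
Given a reference model $M\in\mathcal A_1$, consider error bounds of the form
$$|(y-Mr)(t)|\le\sum_{j=0}^tk_\theta(t-j)|r(j)|+c\sum_{j=0}^t\mu^{t-j}|w(j)|, \tag{20}$$
with $k_\theta\ge0$. Let $\gamma(M)$ be the infimum of $\sup_\theta\sum_jk_\theta(j)$ over all linear-like controllers and all bounds (20) which they satisfy. The constants $c$ and $\mu$ are free.

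> **Theorem 2.** Under Assumption 1,
> $$\gamma(M)=\inf\ \max_{\theta\in\mathcal S}\|T_\theta-M\|_1,$$
> where the infimum is over all $\lambda\in(\lambda_0,1)$ and all continuous non-anticipating response families in $\mathcal A_\lambda^2$.

**Remark 4.** These families form a linear space, so the right side is a convex problem, although in general an infinite-dimensional one.

**Proof:** Given such a family, Theorem 1 provides a linear-like controller satisfying (20) with $k_\theta(j)=|(T_\theta-M)_j|+\delta\lambda^j$. Hence $\gamma(M)$ is at most the right side.

Conversely, suppose that a controller satisfies (19) and (20). We may assume that $\mu\ge\lambda_0$, and we choose $\lambda\in(\mu,1)$. The closed-loop pulse response may be discontinuous in $\theta$, so we smooth it by random rounding.

Fix $h\in(0,1]$ and let $r$ be the unit pulse. At each time $t$, give the controller a random multiple $y(t)$ of $h\mu^t$. Conditionally on the past, the multiple $g$ is chosen with probability
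$$\max\left\{0,\ 1-\frac{|g-(P_\theta u)(t)|}{h\mu^t}\right\}. \tag{21}$$
Then $y(t)-(P_\theta u)(t)$ has mean zero and magnitude at most $h\mu^t$. Every sample path is a run of (1) with $w=A(y-P_\theta u)$, so $|w(t)|\le Ch\mu^t$, where $C:=\max_{\mathcal S}\|A\|_\mu$. By (19),
$$|u(t)|+|y(t)|\le c\mu^t\big(1+C(t+1)\big). \tag{22}$$
Let $U_\theta$ and $T_\theta$ have coefficients $\mathbf E\,u(t)$ and $\mathbf E\,y(t)$. They lie in $\mathcal A_\lambda$ by (22), and $T_\theta=P_\theta U_\theta$. The law of $y(0),\dots,y(t)$ depends only on the coefficients of $P_\theta$ up to index $t$, so the family is non-anticipating.

By (22), only finitely many sequences $y(0),\dots,y(t)$ can occur as $\theta$ ranges over $\mathcal S$. Each determines the inputs, and its probability is a product of terms (21), which is continuous in $\theta$. Thus every coefficient of $U_\theta$ and $T_\theta$ is continuous. The uniform bound (22) then gives continuity in $\mathcal A_\lambda$.

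Finally, taking expectations in (20) gives
$$|(T_\theta-M)_t|\le k_\theta(t)+cCh(t+1)\mu^t .$$
Sum over $t$ and let $h\to0$. $\Box$

### C. The Preview Threshold

> **Assumption 2:** Each plant is minimum phase: $B=q^{d(\theta)}\bar B$, where $\bar B$ has no zero in $|q|<1/\lambda_0$. The delay $d(\theta)$ is locally constant on $\mathcal S$.

Any finite union of parameter sets of the kind used in [1] qualifies, even if their delays, orders and signs differ.

> **Theorem 3.** Suppose that Assumptions 1 and 2 hold and that $\mathcal S$ contains at least two different transfer functions. Define
> $$L^*:=\max\{d(\theta)+d(\theta'):\ P_\theta\ne P_{\theta'}\},$$
> so that $L^*=2d$ when all of the delays equal $d$.
>
> (i) If $L\ge L^*$, then for every $\delta>0$ some linear-like controller provides (14) for some $c$.
>
> (ii) If $L<L^*$, then there is a $\delta_0>0$ so that, for every controller, the unit pulse $r$ with $w=0$ yields $\sup_t|\varepsilon(t)|\ge\delta_0$ for some plant in $\mathcal S$.

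**Remark 5.** Switching the controller on long before the pulse does not help. If it keeps $y$ at zero when $r$ and $w$ are zero, as (14) requires, then it applies no input until the pulse is announced.

**Proof:** Exact tracking corresponds to
$$T=q^L,\qquad U=q^{L-d(\theta)}A/\bar B .$$
For two plants with delays $d$ and $d'$ this gives
$$U'-U=q^{L-d-d'}\,\frac{\Delta}{\bar B\bar B'}. \tag{23}$$
If $L\ge L^*$, then $L$ exceeds every delay, so these formulas define a continuous response family. It is non-anticipating by (23), and Theorem 1 gives (i).

For (ii), choose two plants with $\Delta\ne0$ and $d+d'>L$. If $L$ is less than one of the delays, then that plant has $y(L)=0$ and $\varepsilon(L)=1$. Otherwise, suppose that along some sequence of controllers $\sup_t|\varepsilon(t)|\to0$ for both plants. Since $q^du=Ay/\bar B$, each $u(k)$ is a fixed linear function of finitely many outputs. Hence $u(k)\to U_k$ for the first plant, and likewise $u(k)\to U'_k$ for the second. Proposition 3(i) now gives $\operatorname{ord}(U-U')\ge\operatorname{ord}\Delta$, which contradicts (23). $\Box$

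### D. The Price of a Small Transient

We now specialize to the class of [1], without its condition on the sign.

> **Assumption 3:** Assumption 2 holds with a single delay $d$, with $\deg A\le n$ and with $\deg\bar B\le m$.

Thus $\mathcal S\subset\mathbf R^\nu$, where $\nu:=n+m+1$. Let $c^*(\delta)$ be the infimum of the constants $c$ for which some controller provides (14).

> **Theorem 4.** Suppose that Assumptions 1 and 3 hold and that $L\ge2d$. There are positive constants $a$, $c_-$ and $c_+$ so that, for all small $\delta$:
>
> (i) $c^*(\delta)\le\delta^{-a}$;
>
> (ii) if $L\ge2\nu^2+3d$, then $c^*(\delta)\le c_+/\delta$;
>
> (iii) if $\mathcal S$ has an interior point in $\mathbf R^\nu$, then $c^*(\delta)\ge c_-\,\delta^{-\lceil\nu/(L-d)\rceil}$.

**Proof:** See the Appendix. $\Box$

**Remark 6.** When both apply, (ii) and (iii) show that the optimal noise gain has exact order $1/\delta$. A short preview can be much more expensive: with $d=1$ and $L=2$, the exponent in (iii) is $\nu$.

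**Remark 7.** Unlike the controller of [1], ours never stops probing, and it does not track exactly in the limit. This is unavoidable. Under Assumption 3, take two plants with $\Delta\neq0$, and let $\omega$ be the first nonzero coefficient of $\Delta/B$. Suppose that (14) holds with $\delta<|\omega|/2$. Apply the controller to $\theta$ with $w=0$, and let $r$ consist of unit pulses whose spacing tends to infinity. If $\varepsilon(t)\to0$, then (5) gives $w'=(\Delta/B)q^Lr+o(1)$. Along the times $\tau$ at which the responses to the successive pulses begin, we then have $w'(\tau)\to\omega$ and $|w'|_{\tau-1}\to0$. This contradicts Proposition 3(ii).

## V. An Example

Here we solve the convex problem of Theorem 2 for the plant
$$y(t+1)=ay(t)+bu(t)+w(t+1),\qquad|a|\le\alpha,\quad1\le b\le\beta .$$
First take the classical one-step preview, so that $M=q$. Since $P=bq+abq^2+\cdots$, condition (3) says precisely that $U_0$ is a constant $v$ and that $U_1$ depends only on $b$. We have $T_1=bv$ and $T_2=abv+bU_1$. Taking $a=\pm\alpha$ shows that
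$$\max_\theta\|T_\theta-q\|_1\ge\max_{b\in[1,\beta]}\big(|1-bv|+\alpha b|v|\big).$$
The family $U=v(1-a^2q^2)$, $T=bvq(1+aq)$ attains this bound.

If $\alpha\ge1$, then the best choice is $v=0$. Otherwise the best choice is $v=2/[(1+\alpha)\beta+1-\alpha]$, which makes the values at $b=1$ and $b=\beta$ equal. Hence
$$\gamma(q)=\min\left\{1,\ \frac{(1+\alpha)\beta-(1-\alpha)}{(1+\alpha)\beta+(1-\alpha)}\right\}.$$
So when $\alpha\ge1$, no linear-like controller with one step of preview has a better convolution bound from reference to error than one which ignores the reference. With one more step of preview, Theorem 3 gives $\gamma(q^2)=0$ for all $\alpha$ and $\beta$.

## VI. Summary and Conclusions

For a compact set of stabilizable SISO plants, **the linear reference responses which adaptive control can approach with a bounded noise gain are exactly the continuous non-anticipating ones**. These responses also determine the best convolution bound from reference to error when the noise gain is left free. For two or more minimum phase transfer functions with delay $d$, that bound can be made arbitrarily small exactly when the preview is at least $2d$.

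These are results about what is possible. The estimator (4) solves a generally non-convex problem using the entire past, and for a general family the noise gain comes from a compactness argument. We have not determined the exact noise exponent for short previews. The multi-input case is also open, since one probe then tests only one input direction.

## VII. Appendix

**Proof of Proposition 1:**

Suppose that $\Phi\in\mathcal A_\lambda$ is invertible with constant term one. The path $s\mapsto\Phi(sq)$, $s\in[0,1]$, joins it to $1$ through invertible elements. It is therefore a finite product of factors within distance less than one of $1$, each with constant term one. It follows that the formal series $\log\Phi$ lies in $\mathcal A_\lambda$. It depends continuously on $\Phi$, since $\log\Phi'-\log\Phi=\log(\Phi'/\Phi)$.

Next, suppose that $P_\theta=P_{\theta'}$, and let $XA+YB=1$. Then $G:=XA'+YB'$ satisfies $\theta'=G\theta$ and $G_0=1$. Exchanging the two plants shows that $G$ is invertible.

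For each $\theta_i\in\mathcal S$ choose a Bezout pair $(X_i,Y_i)$; necessarily $X_i$ has constant term one. Let $O_i$ be the set of $\theta\in\mathcal S$ for which $\Phi_i(\theta):=X_iA+Y_iB$ is invertible. This set is open and contains $\theta_i$, and membership of it depends only on $P_\theta$.

Give $\mathcal P:=\{P_\theta:\theta\in\mathcal S\}$ the metrizable topology of coefficientwise convergence. The map $\theta\mapsto P_\theta$ is continuous, so $\mathcal P$ is compact. The image of $O_i$ is open, because its complement is the image of a compact set. Take a finite partition of unity $\{\pi_i\}$ on $\mathcal P$ with supports in these images, and define
$$\Phi_\theta:=\exp\sum_i\pi_i(P_\theta)\log\Phi_i(\theta),\qquad(X_\theta,Y_\theta):=\sum_i\pi_i(P_\theta)\frac{\Phi_\theta}{\Phi_i(\theta)}\,(X_i,Y_i).$$
These maps are continuous, $X_\theta$ has constant term one, and $X_\theta A+Y_\theta B=\Phi_\theta$ is invertible. Replacing $\theta$ by $G\theta$ multiplies both $\Phi_\theta$ and $\Phi_i(\theta)$ by $G$, so $(X_\theta,Y_\theta)$ is unchanged. $\Box$

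**Proof of Theorem 4:**

Write $\Delta=q^dg$, where $g=\bar BA'-\bar B'A$ has degree less than $\nu$. Below, $C$ denotes constants which depend only on $\mathcal S$, $\nu$, $\lambda$ and $L$.

**Step 1: Proof of (i).** Use the controller of Theorem 1 for the family of Theorem 3, but with $N=\nu$ and $J=d+\nu-1$.

**Claim:** There is an $a_1$ so that, for all small $\eta$, all pairs of plants and all $t$,
$$\max_{k<\nu}|g_k|\,\sigma(t-k)\le\eta^2\sigma(t)+\eta^{-a_1}|gu|_t .$$

To prove this we may assume that $\sigma(t)=1$ and that $|g_k|\sigma(t-k)>\eta^2$ for some $k$. Call a quantity *large* if it is bounded below by a fixed power of $\eta$. Both $|g_k|$ and $\sigma(t-k)$ are large. Since the left side of the Claim is at most $C$, it suffices to show that $|gu|_t$ is large.

Let $t-2\nu+2\le s\le t-k$. Up to errors of size $C\sigma(s-1)$, the values $(gu)(s),\dots,(gu)(s+k)$ are obtained from $g_0,\dots,g_k$ by a triangular matrix with bounded entries and diagonal $u(s)$. By (9) we have $|u(s)|\ge\eta\sigma(s)/\nu$, so Cramer's rule gives
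$$|g_k|\,(\eta\sigma(s))^{k+1}\le C\big(|gu|_t+\sigma(s-1)\big).$$
Thus if $\sigma(s)$ is large, then so is $|gu|_t$ or $\sigma(s-1)$. Descending from $s=t-k$ for at most $2\nu$ steps, we find that $|gu|_t$ or $\sigma(t-2\nu+2)$ is large. In the second case, (9) and (10) show that $|D_\nu(t)|$ is large. Cramer's rule for the Hankel matrix then gives $|g_k|\,|D_\nu(t)|\le C|gu|_t$, which proves the Claim.

Now apply the Claim at time $t-d$, noting that $|gu|_{t-d}=|\Delta u|_t$. By (23), $H$ is $q^dg$ times a series of bounded norm, so
$$|(Hr)(t)|\le C\max_k|g_k|\,\sigma(t-d-k).$$
When $\rho\ge1/(2K)$, the norm of $g$ is bounded away from zero, so the same bound holds for $\lambda^J\sigma(t-J)$. By (6), the bounds (15) and (16) therefore hold for small $\eta$ with $c_1=C\eta^{-a_1}$. The rest of the proof of Theorem 1 is unchanged, and it takes $\eta$ proportional to $\delta$.

**Step 2: Proof of (ii).** We plan the input in blocks. Set $\ell:=\nu^2+d$ and $t_k:=k\ell$, and let $I_k:=[t_k+d,\,t_{k+1}+d)$.

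At time $t_k$ take $\theta'=\hat\theta(t_k)$. Continue the measured data by signals $(\hat u,\hat y)$ which satisfy $A'\hat y=B'\hat u$ after time $t_k$ and $\hat y=y^*$ on $I_k$. This determines $\hat u$ on $[t_k,t_{k+1})$. Since $L\ge2\ell+d$, the plan uses $r(j)$ only for $j<t_{k-1}$.

Write the first $\nu^2$ planned inputs row by row in a square matrix $Z$, and let $O$ be an orthogonal factor in its polar decomposition. Apply the entries of $Z+\eta\sigma(t_k)O$, followed by the remaining $d$ planned inputs. Each input is changed by at most $\eta\sigma(t_k)$, and all singular values of the new matrix are at least $\eta\sigma(t_k)$.

Let $g$ correspond to the true plant and to $\theta'=\hat\theta(t_k)$. Multiplying the matrix applied in block $k-1$ by the reversed coefficient vector of $g$ produces $\nu$ samples of $\Delta u$ in $[t_{k-1},t_k)$. Hence (6) gives
$$\eta\,\sigma(t_{k-1})\,\|g\|\le C|w|_{t_k}. \tag{24}$$
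This also holds for $k=0$, since $\sigma(t_{-1})=0$.

Let $t\in I_k$. The plans for blocks $k-1$ and $k$ are linear, with bounded coefficients, in the measured data and in values of $r$ from before $t_{k-1}$. Since $t-t_{k-1}<2\ell+d$, iterating (1) gives
$$|y|_t\le C\big(\sigma(t_{k-1})+\eta\sigma(t_k)+|w|_t\big).$$
By (5) we have $w'=(gy+\bar B'w)/\bar B$, so (24) yields
$$|w'|_t\le C\big(\eta\sigma(t_k)+|w|_t/\eta\big).$$
After time $t_k$ we have $A'(y-\hat y)=B'(u-\hat u)+w'$, starting from rest. Hence $|\varepsilon(t)|$ obeys a bound of the same form.

Finally, $q^du=(Ay-w)/\bar B$ gives $\sigma(t_k)\le C(|r|_t+|\varepsilon|_t+|w|_t)$. For $t<d$ we simply have $|\varepsilon(t)|\le C|w|_t$. So for all $t$,
$$|\varepsilon|_t\le C\eta\big(|r|_t+|\varepsilon|_t\big)+C|w|_t/\eta .$$
Taking $\eta=\delta/(2C)$ gives (14) with $c=4C^2/\delta$.

**Step 3: Proof of (iii).** Set $p:=L-d$ and $\kappa:=\lceil\nu/p\rceil$, so that $(\kappa-1)p<\nu$. Choose an interior point $\theta$ at which $\deg A=n$ and $A$ and $\bar B$ are coprime.

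The linear map $\theta'-\theta\mapsto g=\bar B(A'-A)-(\bar B'-\bar B)A$ is injective. Indeed, if $g=0$ then $A$ divides $A'-A$, which has degree at most $n$ and no constant term, so $A'=A$ and $\bar B'=\bar B$. By counting dimensions, every sufficiently small polynomial $g$ of degree less than $\nu$ arises from some $\theta'\in\mathcal S$.

Apply a controller satisfying (14) to $\theta$, with $w=0$ and $r$ the unit pulse. The output is zero before time $d$, so $\xi:=y/B$ is a power series. Each of its coefficients is within $O(\delta)$ of the corresponding coefficient of $q^p/\bar B$. By (5) we have $w'=q^dg\xi$.

Consider the map $(f,h)\mapsto(q^p+f)h$ on polynomials with $\deg f<p$ and $\deg h\le(\kappa-1)p$. Let $h^\circ$ be the truncation of $1/\bar B$ to degree $(\kappa-1)p$. The derivative at $(0,h^\circ)$ is $(\dot f,\dot h)\mapsto\dot fh^\circ+q^p\dot h$. This is a bijection onto the polynomials of degree at most $\kappa p$, because $h^\circ_0\ne0$. By the inverse function theorem, for small $\delta$ we can write
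$$\xi\equiv(q^p+f)\,h\pmod{q^{\kappa p+1}},\qquad f=O(\delta),\quad h=h^\circ+O(\delta).$$
With $s>0$ small and independent of $\delta$, choose $\theta'\in\mathcal S$ so that
$$g=s\sum_{i=0}^{\kappa-1}q^{p(\kappa-1-i)}(-f)^i .$$
With $\tau:=d+\kappa p$ it follows that
$$w'\equiv s\,q^d\big(q^{\kappa p}-(-f)^\kappa\big)h\pmod{q^{\tau+1}}.$$
Thus $|w'|_{\tau-1}\le C\delta^\kappa$, while $w'(\tau)=sh^\circ_0+O(\delta)$. Proposition 3(ii) gives $c\ge c_-\delta^{-\kappa}$ for small $\delta$. $\Box$
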